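# Short proofs for the three-dimensional thermistor problem and its optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give simpler proofs of the main results of Meinlschmidt, Meyer and Rehberg on the quasilinear thermistor system in a three-dimensional Lipschitz domain. We keep their assumption that the two underlying elliptic operators are isomorphisms from $W^{1,q}$ to $W^{-1,q}$ for some $q\in(3,4)$. Maximal parabolic regularity follows from this assumption by a weighted energy estimate and Weis' criterion, without square roots or heat kernels. A contraction in the supremum norm then gives local existence and uniqueness for time exponents $r>2q/(q-3)$. For the state-constrained control problem with a penalized temperature gradient, we obtain optimal controls when the boundary charts preserve volume. First-order conditions follow for $C^1$ conductivities under a linearized Slater condition.

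**Key words.** Thermistor problem, maximal regularity, optimal control, state constraints

**AMS subject classifications.** 35K59, 35M10, 49J20, 49K20

## 1. Introduction

The subject of this paper is the control problem

$$
\begin{aligned}
\min\quad&\frac12\|\theta(T)-\theta_d\|_{L^2(E)}^2+\frac\gamma s\|\nabla\theta\|^s_{L^s(J;L^q)}+\frac\beta2\int_{\Sigma_N}(\partial_tu)^2+|u|^p\\
\text{s.t.}\quad&\text{(1.1), (1.2),}\qquad \theta\le\theta_{\max}\text{ in }Q,\qquad 0\le u\le u_{\max}\text{ on }\Sigma_N,
\end{aligned}\tag{P}
$$

whose state system is

$$
\begin{aligned}
\partial_t\theta-\operatorname{div}(\eta(\theta)\kappa\nabla\theta)&=\sigma(\theta)\varepsilon\nabla\varphi\cdot\nabla\varphi&&\text{in }Q,\\
\nu\cdot\eta(\theta)\kappa\nabla\theta+\alpha\theta&=\alpha\theta_l&&\text{on }\Sigma,\\
\theta(0)&=\theta_0&&\text{in }\Omega,
\end{aligned}\tag{1.1}
$$

$$
\begin{aligned}
-\operatorname{div}(\sigma(\theta)\varepsilon\nabla\varphi)&=0&&\text{in }Q,\\
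\nu\cdot\sigma(\theta)\varepsilon\nabla\varphi&=u&&\text{on }\Sigma_N,\\
\varphi&=0&&\text{on }\Gamma_D\times J.
\end{aligned}\tag{1.2}
$$

Here $J=(0,T)$, $Q=\Omega\times J$, $\Sigma=\partial\Omega\times J$ and $\Sigma_N=\Gamma_N\times J$. A current $u$ enters the conductor $\Omega\subset\mathbb R^3$ through $\Gamma_N$ and creates the potential $\varphi$. The resulting Joule heat drives the temperature $\theta$.

Meinlschmidt, Meyer and Rehberg [15] proved three main results on this problem:

- local existence and uniqueness for the state system;
- existence of optimal controls, for $\gamma>0$ and volume-preserving boundary charts;
- first-order conditions, for differentiable conductivities and under a linearized Slater condition.

All three assume optimal elliptic regularity in $W^{1,q}$ for some $q\in(3,4)$. We reprove them as Theorems 3.7, 4.6 and 4.7, with no stronger hypotheses. The lower bound on $s$ improves to $s>2q/(q-3)$.

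The proofs in [15] combine several substantial theories. These are maximal regularity and square roots on $W^{-1,q}$ [10, 3], an invariance theorem for elliptic domains [7], Prüss' quasilinear theorem [17], Gröger's estimate [8], and a global existence theorem for quasilinear equations [16]. Later work on related equations, such as [11], continues to build on this linear theory. We use none of these results. Three observations replace them.

1. *The elliptic assumption already contains the linear theory.* A Fredholm argument transfers it to continuous multiples of the coefficients. Applying it on balls of radius $|\lambda|^{-1/2}$ bounds the resolvent by a maximal function, which gives maximal regularity.
2. *The state is a fixed point of one map on $C(\overline Q)$.* This map takes Hölder continuous values, so stopping it at a small time makes it a contraction.
3. *The Joule heat in a ball of radius $\rho$ is $O(\rho)$.* This is Caccioppoli's inequality. It gives compactness of minimizing sequences through the same elementary lemma that gives continuity of the state.

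Beyond standard functional analysis and Sobolev theory, we quote Weis' characterization of maximal regularity, Sneiberg's stability lemma and the Hardy–Littlewood maximal theorem. The classical interior De Giorgi–Nash estimate is used once, to show that $u=0$ is feasible.

Several ideas have earlier sources. The conclusion of our maximal regularity theorem is known, and [3] treats autonomous operators without the elliptic assumption. Our proof combines Davies–Gaffney weights with Shen's passage from global to local gradient estimates [19]. It follows the method of Blunck and Kunstmann [4] for obtaining $R$-bounds from local estimates; see also [21]. Sneiberg's lemma was applied to these operators in [9]. Lemma 3.1 is proved by localization in [10]; see also [7]. Freezing coefficients is standard [6, 18], and it is done in $C(\overline Q)$ in [16]. Morrey-type bounds for the Joule heat appear in [23, 14]. The use of the cost to exclude blow-up comes from [2, 15]. The implicit function argument and the construction of the adjoint state follow [15].

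Section 2 fixes the setting, §3 treats the state system, and §4 treats (P).

## 2. Notation and assumptions

We omit $\Omega$ from the names of function spaces and write $\|\cdot\|_m$ for the $L^m$ norm. The space $W^{1,q}_D$ is the closure in $W^{1,q}$ of the smooth functions vanishing near $\Gamma_D$. We put $W^{-1,q}=(W^{1,q'})^*$ and $W^{-1,q}_D=(W_D^{1,q'})^*$. Functions on $\Omega$ or $\partial\Omega$ act on test functions by integration. For a bounded matrix function $\mu$, set

$$\langle L_\mu v,w\rangle=\int_\Omega\mu\nabla v\cdot\nabla w .$$

This defines operators $W^{1,q}\to W^{-1,q}$ and $W_D^{1,q}\to W_D^{-1,q}$ of norm at most $C\|\mu\|_\infty$. Further, let

$$\mathbb X=W^{1,r}(J;W^{-1,q})\cap L^r(J;W^{1,q}),\qquad X_r=(W^{1,q},W^{-1,q})_{1/r,r},\qquad \mathbb Y=L^{2r}(J;W_D^{-1,q}).$$

We write $\mathbb X(I)$ when $J$ is replaced by a subinterval $I$. By the trace method, $\mathbb X\hookrightarrow C(\overline J;X_r)$ and $v\mapsto v(0)$ maps $\mathbb X$ onto $X_r$ [1, III.4.10].

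### 2.1. The geometric setting

**Assumption 2.1.** $\Omega\subset\mathbb R^3$ is a bounded domain. Each boundary point has a neighbourhood $U$ and a bi-Lipschitz chart from $U$ onto a cube centred at $0$ that takes $U\cap\Omega$ onto the lower half cube. The set $\Gamma_D\subset\partial\Omega$ is closed and has positive surface measure, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$.

This includes the Gröger-regular sets of [15]. The usual extension, Sobolev, Rellich and trace theorems hold. In particular, $\|v\|_6\le C\|\nabla v\|_2$ on $W^{1,2}_D$. For $q>3$ and $n>2q/3$ we have

$$W^{1,q}\hookrightarrow C^{1-3/q}(\overline\Omega),\qquad L^{q/2}\hookrightarrow W^{-1,q},\qquad L^n(\partial\Omega)\hookrightarrow W^{-1,q}\ \text{compactly}.$$

For $y\in\overline\Omega$ write $B_\rho=B_\rho(y)=\{x\in\Omega:|x-y|<\rho\}$. There is $K\ge1$ such that, for $0<\rho\le2$,

$$|B_\rho|\ge c\rho^3,\qquad \min_{v_0\text{ constant}}\|v-v_0\|_{L^6(B_\rho)}\le C\|\nabla v\|_{L^2(B_{K\rho})}.\tag{2.1}$$

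For small $\rho$ this is the Euclidean statement read in a chart. For the remaining $\rho$, take $K$ so large that $B_{K\rho}=\Omega$. Throughout we use the cutoff functions

$$\chi_{y,\rho}(x)=\min\{1,(2-|x-y|/\rho)_+\},\qquad \phi_{y,\rho}=\chi_{y,\rho}^2\Big/\int_\Omega\chi_{y,\rho}^2,\qquad 0<\rho\le1 .$$

### 2.2. Assumptions on the data

Assumption 2.1 and the next assumption are in force everywhere.

**Assumption 2.2.**

1. $\sigma,\eta:\mathbb R\to(0,\infty)$ are locally Lipschitz.
2. $\varepsilon,\kappa\in L^\infty(\Omega;\mathbb R^{3\times3})$ are symmetric and uniformly elliptic.
3. $0\le\alpha\in L^\infty(\partial\Omega)$ and $\theta_l\in L^\infty(\Sigma)$.
4. For some $q\in(3,4)$, both $L_\varepsilon:W_D^{1,q}\to W_D^{-1,q}$ and $L_\kappa+1:W^{1,q}\to W^{-1,q}$ are isomorphisms.
5. $r>2q/(q-3)$ and $\theta_0\in X_r$.

Lemma 3.4 will show that $\theta_0$ is continuous on $\overline\Omega$. Put

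$$\theta_-=\min\{\min\theta_0,\operatorname{ess\,inf}\theta_l\},\qquad \theta_+=\max\{\max\theta_0,\operatorname{ess\,sup}\theta_l\}.$$

The following is needed only for (P). As in [15], the state space is then taken with time exponent $s$.

**Assumption 2.3.** We have $r=s$, $\beta,\gamma>0$ and $p>\frac43q-2$. The set $E\subset\Omega$ is open and $\theta_d\in L^2(E)$. The bound $u_{\max}:\Sigma_N\to[0,\infty]$ is measurable. The bound $\theta_{\max}\in C(\overline Q)$ satisfies $\theta_{\max}\ge\theta_+$ on $\overline Q$ and $\theta_{\max}(\cdot,0)>\theta_0$ on $\overline\Omega$.

## 3. Existence and uniqueness for the state system

We first derive the linear theory from Assumption 2.2(4). We then formulate the local existence theorem and prove it in §3.2.

### 3.1. Elliptic and parabolic preliminaries

**Lemma 3.1.** *Let $a\in C(\overline\Omega)$ be positive. Then $L_{a\varepsilon}:W^{1,q}_D\to W_D^{-1,q}$ is an isomorphism. So is $L_{a\kappa}+\lambda:W^{1,q}\to W^{-1,q}$ for $\operatorname{Re}\lambda\ge1$, on the complexified spaces.*

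*Proof.* Let $\mu$ be $\varepsilon$ or $\kappa$. By assumption and Rellich's theorem, $L_\mu$ is Fredholm of index zero. Choose a smooth $b>0$ with $ab$ so close to $1$ that $L_{ab\mu}$ is also Fredholm of index zero. Then

$$\langle L_{a\mu}(bz),w\rangle=\langle L_{ab\mu}z,w\rangle+\int_\Omega az\,\mu\nabla b\cdot\nabla w .$$

The last term is a compact operator in $z$, and multiplication by $b$ is invertible. Hence $L_{a\mu}$ and $L_{a\mu}+\lambda$ have index zero. The operators in the statement are injective by coercivity. ∎

A family $\mathcal F$ of operators is *$R$-bounded* if

$$\mathbb E\Big\|\sum_k e_kT_kg_k\Big\|\le C\,\mathbb E\Big\|\sum_k e_kg_k\Big\|$$

for all finite choices of $T_k\in\mathcal F$ and vectors $g_k$, where the $e_k$ are independent random signs. We recall two general facts.

**Proposition 3.2.**

1. (Weis [22, Theorem 4.2], applied to $L+1$.) *Let $L$ be closed and densely defined in a UMD space $Z$. Suppose that the operators $\lambda(\lambda+L)^{-1}$, $\operatorname{Re}\lambda\ge1$, exist and are $R$-bounded. Then, for $1<r<\infty$ and $f\in L^r(J;Z)$, the problem $v'+Lv=f$, $v(0)=0$ has a unique solution in $W^{1,r}(J;Z)\cap L^r(J;\operatorname{dom}L)$.*
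2. (Sneiberg [20].) *For a bounded operator between two complex interpolation scales, the set of interior parameters at which it is invertible is open.*

The spaces $W^{1,m}$, $1<m<\infty$, form such a scale by extension to $\mathbb R^3$, and so do their duals. The next theorem is the main step of the paper.

**Theorem 3.3.** *Let $a\in C(\overline Q)$ be positive. Then*

$$P_av=(v'+L_{a\kappa}v,\ v(0))$$

*is an isomorphism from $\mathbb X$ onto $L^r(J;W^{-1,q})\times X_r$. The same holds on every subinterval of $J$.*

*Proof.* Suppose first that $a$ does not depend on time. Put $\mu=a\kappa$ and $L=L_\mu$, and complexify. By Lemma 3.1 and Sneiberg's lemma, $L+1:W^{1,m}\to W^{-1,m}$ is an isomorphism for some $m\in(q,6)$. For $\operatorname{Re}\lambda\ge1$ and $g\in W^{1,q}$, set

$$v=\lambda(\lambda+L)^{-1}g,\qquad z=v-g,\qquad\rho=|\lambda|^{-1/2}.$$

Then $(\lambda+L)z=-Lg$ and $Lv=-\lambda z$. The constants below do not depend on $\lambda$ or $y$.

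*Step 1: a weighted energy estimate.* Fix $y\in\Omega$ and let $w(x)=e^{-\delta_0|x-y|/\rho}$. Put

$$I^2=\int_\Omega w\,(|\lambda||z|^2+|\nabla z|^2),\qquad G^2=G(y)^2=\int_\Omega w\,|\nabla g|^2 .$$

Testing the equation for $z$ with $w\bar z$ gives

$$\lambda\int w|z|^2+\int w\,\mu\nabla z\cdot\nabla\bar z=-\int w\,\mu\nabla g\cdot\nabla\bar z-\int\bar z\,\mu\nabla v\cdot\nabla w .$$

The left side has modulus at least $cI^2$, because $\operatorname{Re}\lambda\ge0$ and the second integral is real. Since $|\nabla w|\le\delta_0|\lambda|^{1/2}w$, the right side has modulus at most $CGI+C\delta_0I(I+G)$. Fixing $\delta_0$ small yields $I\le CG$. Therefore

$$\|\nabla v\|_{L^2(B_{2K\rho})}+\rho\|Lv\|_{L^2(B_{2K\rho})}\le CG.\tag{3.1}$$

*Step 2: a local gain of integrability.* Let $\chi=\chi_{y,\rho}$ and $\tilde v=v-v_0$, with $v_0$ from (2.1) on $B_{2\rho}$. By (2.1), (3.1) and Hölder's inequality,

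$$\|\tilde v\|_{L^m(B_{2\rho})}\le C\rho^{3/m-1/2}G .$$

Every $f\in L^2$ supported in $B_{2\rho}$ satisfies

$$\|f\|_{W^{-1,m}}\le C\|f\|_{3m/(m+3)}\le C\rho^{3/m-1/2}\|f\|_2 .$$

Now consider the identity

$$(L+1)(\chi\tilde v)=\big(\chi Lv-\mu\nabla v\cdot\nabla\chi\big)+\chi\tilde v-\operatorname{div}(\tilde v\,\mu\nabla\chi),$$

with the divergence understood in the weak sense. The preceding bounds show that each term on the right has $W^{-1,m}$ norm at most $C\rho^{3/m-3/2}G$. Inverting $L+1$, we obtain

$$\|\nabla v\|_{L^m(B_\rho(y))}\le C\rho^{3/m-3/2}G(y).\tag{3.2}$$

*Step 3: $R$-boundedness.* Let $0\le h\in L^{(q/2)'}$, extended by zero. Put $b=(m/2)'$ and $h_1=(M(h^b))^{1/b}$, where $M$ is the Hardy–Littlewood maximal operator. Hölder's inequality and (3.2) give

$$\int_{B_\rho(y)}|\nabla v|^2h\le C\rho^{6/m-3}G(y)^2\,\rho^{3/b}h_1(y)=C\,G(y)^2h_1(y).$$

Integrate over $y\in\Omega$ and use Fubini's theorem. On the left use $|B_\rho(x)|\ge c\rho^3$. On the right use $\int e^{-\delta_0|x-y|/\rho}h_1(y)\,dy\le C\rho^3Mh_1(x)$. The result is

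$$\int_\Omega|\nabla v|^2h\le C\int_\Omega|\nabla g|^2\,Mh_1 .\tag{3.3}$$

The weight $Mh_1$ does not depend on $\lambda$. Since $1<b<(q/2)'$, the maximal theorem gives $\|Mh_1\|_{(q/2)'}\le C\|h\|_{(q/2)'}$. Sum (3.3) over finitely many pairs $(\lambda_k,g_k)$ and take the supremum over $\|h\|_{(q/2)'}\le1$. This yields

$$\Big\|\Big(\sum_k|\nabla v_k|^2\Big)^{1/2}\Big\|_q\le C\Big\|\Big(\sum_k|\nabla g_k|^2\Big)^{1/2}\Big\|_q .$$

Testing with $1$ shows that $\int v_k=\int g_k$. Also, $\|\nabla v\|_q+|\int v|$ is an equivalent norm on $W^{1,q}$. By the Kahane–Khintchine inequalities, the family $\lambda(\lambda+L)^{-1}$ is therefore $R$-bounded on $W^{1,q}$.

Conjugation with $L+1$ transfers this bound to $W^{-1,q}$. That space is UMD, being isomorphic to a closed subspace of $(L^q)^4$. Weis' theorem now proves the assertion for zero initial values. General initial values are handled by subtracting an extension in $\mathbb X$.

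*Step 4: time-dependent $a$.* Fix $t_0\in\overline J$. The solution operator for the coefficient $a(t_0)$, with zero initial value, is bounded uniformly over all subintervals of $J$. To see this, extend the right side by zero. Moreover,

$$\|L_{a(t)\kappa}-L_{a(t_0)\kappa}\|\le C\|a(t)-a(t_0)\|_\infty .$$

A Neumann series thus inverts $P_a$ on every interval in some neighbourhood of $t_0$. Any subinterval of $J$ splits into finitely many such intervals. We solve on them successively, passing on the end values in $X_r$. ∎

The next lemma supplies continuity of the state. The term $g$ will be the Joule heat in §4.

**Lemma 3.4.** *There are $\delta>0$ and $C$ with the following property. Let $v\in\mathbb X$ and $v'=f+g$ with $f,g\in L^r(J;W^{-1,q})$. Suppose that $|\langle g(t),\phi_{y,\rho}\rangle|\le N\rho^{-2}$ for almost all $t$, all $y\in\overline\Omega$ and all $\rho\le1$. Then*

$$\|v\|_{C^\delta(\overline Q)}\le C\big(\|v\|_{L^r(J;W^{1,q})}+\|f\|_{L^r(J;W^{-1,q})}+N\big).$$

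*In particular, $\mathbb X\hookrightarrow C^\delta(\overline Q)$, and $\mathbb X\hookrightarrow C(\overline Q)$ is compact.*

*Proof.* Normalize the bracket to $1$. Assumption 2.2(5) allows us to choose $d$ with $2<d<r(1-3/q)$. Put

$$\delta_1=\min\{d-2,\ 1-3/q-d/r\}>0,\qquad v_\rho(y,t)=\langle v(t),\phi_{y,\rho}\rangle .$$

Since $\|\phi_{y,\rho}\|_{W^{1,q'}}\le C\rho^{-1-3/q}$, for $|t-t'|\le\rho^d$ we have

$$|v_\rho(y,t)-v_\rho(y,t')|\le C\rho^{d-d/r-1-3/q}+\rho^{d-2}\le C\rho^{\delta_1}.\tag{3.4}$$

Given $t$, Chebyshev's inequality provides $t^*\in J$ with $|t-t^*|\le(\rho/2)^d$ and $\|v(t^*)\|_{W^{1,q}}\le C\rho^{-d/r}$. By Morrey's embedding, $v(t^*)$ oscillates by at most $C\rho^{\delta_1}$ on $B_{3\rho}(y)$. Passing from $t$ to $t^*$ and back with (3.4), we get

$$|v_\rho(y,t)-v_{\rho'}(y',t)|\le C\rho^{\delta_1}\qquad\text{for }|y-y'|\le\rho,\quad\rho'\in\{\rho,\rho/2\}.\tag{3.5}$$

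The same argument shows that $|v_1|\le C$.

Thus $v_{2^{-k}}$ converges uniformly. Its limit represents $v$, since $v(t)$ is continuous for almost every $t$. For dyadic $\rho$ we have $|v-v_\rho|\le C\rho^{\delta_1}$. Together with (3.4) and (3.5), this proves the claim with $\delta=\delta_1/d$. ∎

**Corollary 3.5.** *Let $a\in C(\overline Q)$ be positive and $k\in L^r(J)$. If $v\in\mathbb X$ satisfies $v(0)=0$ and*

$$\|(v'+L_{a\kappa}v)(t)\|_{W^{-1,q}}\le k(t)\|v(t)\|_\infty\quad\text{for almost all }t,$$

*then $v=0$.*

*Proof.* Replacing the right side of the equation for $v$ by zero after time $\tau$ does not change the solution on $[0,\tau]$. Theorem 3.3 and Lemma 3.4 therefore give

$$\|v(\tau)\|_\infty^r\le C\int_0^\tau k(t)^r\|v(t)\|_\infty^r\,dt,$$

with $C$ independent of $\tau$. Apply Gronwall's lemma. ∎

We can now state the first main result, with the notion of solution used in [15].

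**Definition 3.6.** A *solution on $(0,\tau)$* is a pair $\theta\in\mathbb X(0,\tau)$, $\varphi\in L^{2r}(0,\tau;W_D^{1,q})$ with $\theta(0)=\theta_0$ such that, for almost all $t$,

$$
\begin{aligned}
\theta'+L_{\eta(\theta)\kappa}\theta&=\sigma(\theta)\varepsilon\nabla\varphi\cdot\nabla\varphi+\alpha(\theta_l-\theta)&&\text{in }W^{-1,q},\\
L_{\sigma(\theta)\varepsilon}\varphi&=u&&\text{in }W_D^{-1,q}.
\end{aligned}
$$

The term $\alpha(\theta_l-\theta)$ acts on $\partial\Omega$.

**Theorem 3.7.** *Under Assumptions 2.1 and 2.2, let $u\in\mathbb Y$. There is a solution on some interval $(0,\tau)$, and any two solutions agree on their common interval.*

*Let $T_{\max}\le T$ be the supremum of the existence times. If $\theta$ is uniformly continuous on $\Omega\times(0,T_{\max})$, then $T_{\max}=T$ and $\theta\in\mathbb X$.*

### 3.2. Proof of the local existence theorem

For $\zeta\in C(\overline Q)$ and $u\in\mathbb Y$, define

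$$
\begin{aligned}
\varphi&=L_{\sigma(\zeta)\varepsilon}^{-1}u,\\
F(\zeta,u)&=\sigma(\zeta)\varepsilon\nabla\varphi\cdot\nabla\varphi+\alpha(\theta_l-\zeta),\\
\mathcal T(\zeta,u)&=P_{\eta(\zeta)}^{-1}\big(F(\zeta,u),\theta_0\big).
\end{aligned}
$$

The inverses in the first line exist by Lemma 3.1. They depend continuously on $t\in\overline J$, so they are uniformly bounded. Hence $\varphi\in L^{2r}(J;W_D^{1,q})$ and $F(\zeta,u)\in L^r(J;W^{-1,q})$.

As a function of $(\eta(\zeta),\sigma(\zeta),\zeta,u)$, the map $\mathcal T$ is composed of bounded multilinear maps and operator inversions. Consequently,

$$\mathcal T:C(\overline Q)\times\mathbb Y\to\mathbb X\hookrightarrow C^\delta(\overline Q)\quad\text{is locally Lipschitz.}\tag{3.6}$$

The solutions on $J$ correspond exactly to the fixed points $\theta=\mathcal T(\theta,u)$.

*Existence.* Regard $\theta_0$ as a function constant in time. Choose a closed ball in $C(\overline Q)$ around it on which $\mathcal T(\cdot,u)$ is Lipschitz into $C^\delta(\overline Q)$. Let $(\Pi_\tau v)(t)=v(\min\{t,\tau\})$. If $v(0)=0$, then

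$$\|\Pi_\tau v\|_\infty\le\tau^\delta\|v\|_{C^\delta(\overline Q)} .$$

Apply this to $\mathcal T(\zeta,u)-\theta_0$ and to $\mathcal T(\zeta_1,u)-\mathcal T(\zeta_2,u)$. For small $\tau$, it shows that $\Pi_\tau\mathcal T(\cdot,u)$ maps the ball into itself and is a contraction. Its fixed point $\zeta$ agrees with $\theta=\mathcal T(\zeta,u)\in\mathbb X$ on $[0,\tau]$. Thus $\theta$ yields a solution on $(0,\tau)$.

*Uniqueness.* Let $(\theta_i,\varphi_i)$, $i=1,2$, be solutions on $(0,\tau)$, and put $v=\theta_1-\theta_2$. Then

$$
\begin{aligned}
\varphi_1-\varphi_2&=L_{\sigma(\theta_1)\varepsilon}^{-1}L_{(\sigma(\theta_2)-\sigma(\theta_1))\varepsilon}\,\varphi_2,\\
v'+L_{\eta(\theta_1)\kappa}v&=L_{(\eta(\theta_2)-\eta(\theta_1))\kappa}\,\theta_2+F(\theta_1,u)-F(\theta_2,u).
\end{aligned}
$$

By the first identity, the right side of the second has $W^{-1,q}$ norm at most

$$C\big(1+\|\theta_2(t)\|_{W^{1,q}}+\|u(t)\|^2_{W_D^{-1,q}}\big)\,\|v(t)\|_\infty .\tag{3.7}$$

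The bracket belongs to $L^r(0,\tau)$. Corollary 3.5 on $(0,\tau)$ gives $v=0$, and then $\varphi_1=\varphi_2$.

*Continuation.* If $\theta$ is uniformly continuous, extend it to some $\zeta\in C(\overline Q)$. By linear uniqueness, $\mathcal T(\zeta,u)\in\mathbb X$ equals $\theta$ on $(0,\tau)$ for every $\tau<T_{\max}$. Hence $\theta\in\mathbb X(0,T_{\max})$ and $\theta(T_{\max})\in X_r$. If $T_{\max}<T$, local existence from this value extends the solution, a contradiction. ∎

## 4. Global solutions and the control problem

We show that the controls with a solution on all of $J$ form an open set, and that this set contains $0$ when the charts preserve volume. A bound on the Joule heat then gives optimal controls. The optimality system follows by separation and transposition.

### 4.1. Global controls and existence of a minimizer

**Definition 4.1.** Let $\mathcal U_g\subset\mathbb Y$ be the set of controls with a solution on $J$. For $u\in\mathcal U_g$, let $\mathcal S(u)\in\mathbb X$ be its temperature.

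**Proposition 4.2.** *Every solution satisfies $\theta\ge\theta_-$. If the charts in Assumption 2.1 preserve volume, then $0\in\mathcal U_g$ and $\mathcal S(0)\le\theta_+$.*

*Proof.* Test the heat equation with $(\theta_--\theta)_+$. The Joule heat is nonnegative, and $\theta_l\ge\theta_-$. Hence $\|(\theta_--\theta)_+\|_2^2$ is nonincreasing, and it vanishes initially. For $u=0$ we have $\varphi=0$, and testing with $(\theta-\theta_+)_+$ gives $\theta\le\theta_+$ in the same way.

Let $u=0$. By Theorem 3.7, it remains to prove uniform continuity as $t\uparrow T_{\max}$. The coefficient $\mu=\eta(\theta)\kappa$ is bounded and uniformly elliptic. The function $(L_\kappa+1)^{-1}\alpha(\theta_l-\theta)$ is bounded in $W^{1,q}$, uniformly in time. Thus $\theta$ is a bounded weak solution of

$$\partial_t\theta-\operatorname{div}(\mu\nabla\theta)=f_0+\operatorname{div}f,\qquad f_0,f\in L^\infty(0,T_{\max};L^q),\tag{4.1}$$

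with test functions unrestricted on $\partial\Omega$. A volume-preserving chart preserves this form of the equation. Even reflection across the flat boundary then gives an equation of the same form in a full cube.

We use the interior De Giorgi–Nash estimate [13, Chapter III, Theorem 10.1]. It states that, for $q>3$, a bounded weak solution of (4.1) in $D\times(0,\tau)$ is Hölder continuous on $D'\times[\tau',\tau]$ whenever $D'\Subset D$ and $\tau'>0$. For $\tau\le T$, the exponent and bound depend only on $D,D',\tau',T,q$, the bounds and ellipticity of $\mu$, and the bounds for $\theta,f_0,f$. Cover $\overline\Omega$ by finitely many boundary charts and interior cubes, and let $\tau\uparrow T_{\max}$. ∎

**Theorem 4.3.** *Let $\sigma,\eta\in C^1$. Then $\mathcal U_g$ is open in $\mathbb Y$, and $\mathcal S:\mathcal U_g\to\mathbb X$ is $C^1$. If $(\theta,\varphi)$ is the solution for $u$, then $\xi=\mathcal S'(u)h$ is the unique solution in $\mathbb X$ of*

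$$
\begin{aligned}
\xi'+L_{\eta(\theta)\kappa}\xi+L_{\eta'(\theta)\xi\kappa}\theta+\alpha\xi&=\sigma'(\theta)\xi\,\varepsilon\nabla\varphi\cdot\nabla\varphi+2\sigma(\theta)\varepsilon\nabla\varphi\cdot\nabla\pi,\\
L_{\sigma(\theta)\varepsilon}\pi&=h-L_{\sigma'(\theta)\xi\varepsilon}\varphi,\qquad\xi(0)=0 .
\end{aligned}\tag{4.2}
$$

*Proof.* The map

$$\mathcal B(\theta,u)=P_{\eta(\theta)}\theta-(F(\theta,u),\theta_0)$$

is $C^1$ from $\mathbb X\times\mathbb Y$ to $L^r(J;W^{-1,q})\times X_r$, by the argument for (3.6). Its partial derivative has the form

$$\partial_\theta\mathcal B\,\xi=P_{\eta(\theta)}\xi+(R\xi,0).$$

Here $R$ collects the remaining terms of (4.2) with $h=0$. As in (3.7), we have $\|(R\xi)(t)\|_{W^{-1,q}}\le k(t)\|\xi(t)\|_\infty$ for some $k\in L^r(J)$.

By Lemma 3.4, $R$ is compact on $\mathbb X$. So $\partial_\theta\mathcal B$ is Fredholm of index zero by Theorem 3.3. It is injective by Corollary 3.5, and hence an isomorphism. The implicit function theorem and the uniqueness in Theorem 3.7 finish the proof. ∎

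From now on Assumption 2.3 holds. The cost in (P) determines the control spaces

$$\mathbb U=W^{1,2}(J;L^2(\Gamma_N))\cap L^p(\Sigma_N),\qquad\mathbb U^{\rm ad}=\{u\in\mathbb U:0\le u\le u_{\max}\}.$$

**Lemma 4.4.** *$\mathbb U$ embeds compactly into $C(\overline J;W_D^{-1,q})$, and hence into $\mathbb Y$.*

*Proof.* Put $n=1+p/2$, so that $2<2q/3<n<p$. Differentiating $|u|^n$ in time gives

$$\sup_t\|u(t)\|_{L^n(\Gamma_N)}^n\le T^{-1}\|u\|_{L^n(\Sigma_N)}^n+n\|u\|_{L^p(\Sigma_N)}^{p/2}\|\partial_tu\|_{L^2(\Sigma_N)} .$$

A bounded set in $\mathbb U$ is also equicontinuous with values in $L^2(\Gamma_N)$. By Hölder's inequality, it is bounded and equicontinuous with values in $L^{n_1}(\Gamma_N)$ for $2q/3<n_1<n$. This space embeds compactly into $W_D^{-1,q}$, so the Arzelà–Ascoli theorem applies. ∎

**Lemma 4.5.** *Let $a\in C(\overline\Omega)$ satisfy $0<a_-\le a\le a_+$. For $u\in W_D^{-1,q}$ and $\varphi=L_{a\varepsilon}^{-1}u$,*

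$$\int_\Omega(a\varepsilon\nabla\varphi\cdot\nabla\varphi)\,\phi_{y,\rho}\le C\rho^{-2}\|u\|^2_{W_D^{-1,q}},$$

*where $C$ depends on $a$ only through $a_\pm$.*

*Proof.* Put $f=\varepsilon\nabla L_\varepsilon^{-1}u$. Then $\|f\|_q\le C\|u\|_{W^{-1,q}_D}$ and

$$\int a\varepsilon\nabla\varphi\cdot\nabla w=\int f\cdot\nabla w\qquad(w\in W_D^{1,2}).$$

Let $A_k=\{|\varphi|>k\}$. Taking $w=\operatorname{sign}(\varphi)(|\varphi|-k)_+$ and using Sobolev's inequality gives

$$(l-k)^6|A_l|\le C\|f\|_q^6\,|A_k|^{3-6/q}\qquad(l>k\ge0).$$

Since $3-6/q>1$, Stampacchia's iteration [12, Chapter II, Lemma B.1] yields $\|\varphi\|_\infty\le C\|f\|_q$. Now take $w=\chi^2\varphi$ with $\chi=\chi_{y,\rho}$. Young's inequality gives

$$\int\chi^2|\nabla\varphi|^2\le C\int\big(\chi^2|f|^2+\varphi^2|\nabla\chi|^2\big)\le C(\rho^{3-6/q}+\rho)\|f\|_q^2\le C\rho\|f\|_q^2 .$$

Divide by $\int\chi^2\ge c\rho^3$. ∎

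Call $u\in\mathbb U^{\rm ad}\cap\mathcal U_g$ *feasible* if $\mathcal S(u)\le\theta_{\max}$. Let $j(u)$ denote the cost in (P) with $\theta=\mathcal S(u)$.

**Theorem 4.6.** *Under Assumptions 2.1–2.3, suppose that the boundary charts preserve volume. Then $j$ attains its minimum over the feasible controls.*

*Proof.* The control $0$ is feasible by Proposition 4.2. Let $(u_n)$ be a minimizing sequence and put $\theta_n=\mathcal S(u_n)$. Since $\beta>0$, the sequence is bounded in $\mathbb U$. After passing to a subsequence, $u_n\rightharpoonup\bar u\in\mathbb U^{\rm ad}$. By Lemma 4.4, the convergence is strong in $C(\overline J;W_D^{-1,q})$.

We have $\theta_-\le\theta_n\le\theta_{\max}$, so $\eta(\theta_n)$ and $\sigma(\theta_n)$ lie between fixed positive constants. Since $\gamma>0$, the sequence $(\theta_n)$ is bounded in $L^s(J;W^{1,q})$. Write $\theta_n'=f_n+g_n$, where $g_n$ is the Joule heat and

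$$f_n=-L_{\eta(\theta_n)\kappa}\theta_n+\alpha(\theta_l-\theta_n).$$

The $f_n$ are bounded in $L^s(J;W^{-1,q})$. By Lemma 4.5, the $g_n$ satisfy the hypothesis of Lemma 3.4 with a common $N$. Hence $(\theta_n)$ is bounded in $C^\delta(\overline Q)$, and a subsequence converges uniformly to some $\bar\theta\le\theta_{\max}$. By (3.6),

$$\theta_n=\mathcal T(\theta_n,u_n)\to\mathcal T(\bar\theta,\bar u)\quad\text{in }\mathbb X .$$

Thus $\bar\theta=\mathcal T(\bar\theta,\bar u)$, and $\bar u$ is feasible. The first two terms of the cost converge, and the third is weakly lower semicontinuous. Therefore $\bar u$ is optimal. ∎

### 4.2. First-order conditions

A feasible control is *locally optimal* if it minimizes $j$ among the feasible controls in some $\mathbb U$-neighbourhood. Let $\bar u$ be such a control, with state $(\bar\theta,\bar\varphi)$. In this subsection $\sigma,\sigma',\eta,\eta'$ are evaluated at $\bar\theta$. The derivative of the first two terms of the cost is the functional $\ell\in\mathbb X^*$ given by

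$$\ell(\xi)=\int_E(\bar\theta(T)-\theta_d)\,\xi(T)+\gamma\int_J\|\nabla\bar\theta(t)\|_q^{s-q}\int_\Omega|\nabla\bar\theta|^{q-2}\nabla\bar\theta\cdot\nabla\xi .$$

**Theorem 4.7.** *Let Assumptions 2.1–2.3 hold, let $\sigma,\eta\in C^1$, and let $\bar u$ be locally optimal. Suppose that some $\hat u\in\mathbb U^{\rm ad}$ satisfies the linearized Slater condition*

$$\bar\theta+\mathcal S'(\bar u)(\hat u-\bar u)<\theta_{\max}\quad\text{on }\overline Q .\tag{4.3}$$

*Then there are a regular Borel measure $\bar\mu\ge0$ on $\overline Q$ and*

$$\vartheta\in L^{s'}(J;W^{1,q'}),\qquad\psi\in L^{(2s)'}(J;W_D^{1,q'}),\qquad\vartheta_0\in X_s^*$$

*with the following properties.*

1. *Complementarity holds: $\int(\theta_{\max}-\bar\theta)\,d\bar\mu=0$. In particular, $\bar\mu$ vanishes on $\overline\Omega\times\{0\}$.*

2. *The adjoint system holds in the weak sense. For all $w\in W_D^{1,q}$ and almost all $t$,*

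$$\int_\Omega\sigma\varepsilon\nabla\psi\cdot\nabla w=2\int_\Omega\vartheta\,\sigma\varepsilon\nabla\bar\varphi\cdot\nabla w,\tag{4.4}$$

*and for all $\xi\in\mathbb X$,*

$$
\begin{aligned}
&\int_J\langle\xi'+L_{\eta\kappa}\xi+\alpha\xi,\vartheta\rangle+\langle\vartheta_0,\xi(0)\rangle\\
&\quad+\int_Q\big[\eta'\kappa\nabla\bar\theta\cdot\nabla\vartheta+\sigma'\varepsilon\nabla\bar\varphi\cdot(\nabla\psi-\vartheta\nabla\bar\varphi)\big]\xi=\ell(\xi)+\int_{\overline Q}\xi\,d\bar\mu .
\end{aligned}\tag{4.5}
$$

3. *For all $u\in\mathbb U^{\rm ad}$,*

$$\int_{\Sigma_N}\beta\,\partial_t\bar u\,\partial_t(u-\bar u)+\Big(\frac{\beta p}2|\bar u|^{p-2}\bar u+\psi\Big)(u-\bar u)\ge0 .\tag{4.6}$$

*For given $\bar\mu$, the triple $(\vartheta,\psi,\vartheta_0)$ is unique.*

*Proof.* The multiplier comes from the usual separation argument, cf. [5]. Consider the convex set

$$\mathcal C=\big\{\big(j'(\bar u)h,\ \bar\theta+\mathcal S'(\bar u)h-\theta_{\max}\big):h\in\mathbb U^{\rm ad}-\bar u\big\}\subset\mathbb R\times C(\overline Q).$$

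It does not meet the open cone of pairs whose two components are strictly negative. Otherwise, for small $t>0$, the control $\bar u+th$ would lie in $\mathcal U_g$ by Theorem 4.3 and satisfy

$$\mathcal S(\bar u+th)=(1-t)\bar\theta+t\big(\bar\theta+\mathcal S'(\bar u)h\big)+o(t)\le\theta_{\max}.$$

It would also have smaller cost, contradicting local optimality.

The Hahn–Banach theorem gives a nonzero pair $(\lambda_0,\bar\mu)$, with both components nonnegative, that is nonnegative on $\mathcal C$. Condition (4.3) excludes $\lambda_0=0$, so we normalize $\lambda_0=1$. Taking $h=0$ gives complementarity. Consequently,

$$j'(\bar u)h+\int_{\overline Q}\mathcal S'(\bar u)h\,d\bar\mu\ge0\qquad(h\in\mathbb U^{\rm ad}-\bar u).\tag{4.7}$$

The proof of Theorem 4.3 showed that $\partial_\theta\mathcal B(\bar\theta,\bar u)$ is an isomorphism. Since $\ell+\bar\mu\in\mathbb X^*$, there is a unique pair $(\vartheta,\vartheta_0)\in L^{s'}(J;W^{1,q'})\times X_s^*$ with

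$$\partial_\theta\mathcal B(\bar\theta,\bar u)^*(\vartheta,\vartheta_0)=\ell+\bar\mu .\tag{4.8}$$

Because $W^{1,q'}\hookrightarrow L^{(q/2)'}$, we have $\vartheta\nabla\bar\varphi\in L^{(2s)'}(J;L^{q'})$. By symmetry and duality, $L_{\sigma\varepsilon}:W_D^{1,q'}\to W_D^{-1,q'}$ is invertible, uniformly in time. So (4.4) determines a unique $\psi$ in the stated space.

Let $\xi\in\mathbb X$ and $h\in\mathbb Y$, and define $\pi$ by the elliptic equation in (4.2). Taking $w=\pi$ in (4.4) gives

$$2\int_Q\vartheta\,\sigma\varepsilon\nabla\bar\varphi\cdot\nabla\pi=\int_J\langle h,\psi\rangle-\int_Q\xi\,\sigma'\varepsilon\nabla\bar\varphi\cdot\nabla\psi .\tag{4.9}$$

With $h=0$, this identity shows that (4.8) is equivalent to (4.5). This proves existence and uniqueness for the adjoint system.

Finally, let $h\in\mathbb U$ and $\xi=\mathcal S'(\bar u)h$. Test the first equation of (4.2) with $\vartheta$, and use (4.9) and (4.5). We obtain

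$$\ell(\xi)+\int_{\overline Q}\xi\,d\bar\mu=\int_{\Sigma_N}\psi h .$$

Substitution in (4.7) gives (4.6). ∎

**Remark 4.8.** Equations (4.4) and (4.5) are the weak adjoint system of [15]. The terminal condition is encoded by the first term of $\ell$ and the part of $\bar\mu$ at $t=T$. The final displayed system in the arXiv version of [15] omits the factor $\gamma$ in the adjoint equation and the factor $\bar u$ after $|\bar u|^{p-2}$. Both factors appear in its proof and are included here.
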